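# Which Minimizer Does Homotopy-SGD Return? Sharp Smoothness Thresholds for Schedule Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopy-SGD (H-SGD) deforms a source objective into a target objective and follows a solution with warm-started SGD. Its analysis rests on the Polyak–Łojasiewicz (PL) condition, which allows a continuum of minimizers, and it controls only the objective gap. We ask whether the point returned is determined by the homotopy or also depends on the schedule of the homotopy parameter. The answer depends on the order of smoothness $s$ of the objective in the optimization variable, with two sharp thresholds. With $n$ equal homotopy steps, the worst-case distance between input and output is $\Theta(n^{3/s-1})$ for $2\le s<3$, is $\Theta(\log n)$ for Lipschitz Hessians, and is bounded for $s>3$. For every $s<4$, the output can fail to converge as the schedule is refined, even in the plane and without noise. For $s\ge4$ it converges to a limit that is independent of the schedule, the step-size and the number of inner iterations. For $s>4$ we determine the worst-case error of every sufficiently fine schedule, up to constants.

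## 1 Introduction

We study how homotopy methods choose among the solutions of

$$\min_{w\in\mathbb R^d} f(w,1),$$

where $f(\cdot,\lambda)$, $\lambda\in[0,1]$, is a family of smooth, possibly non-convex objectives and a minimizer of $f(\cdot,0)$ is known. The H-SGD method of Gargiani et al. (2020b) raises $\lambda$ in small increments. After each increment it performs $k$ updates

$$w\leftarrow w-\alpha\,g(w,\xi,\lambda),\tag{1}$$

where $g$ is a stochastic estimate of $\nabla_wf$.

That analysis departs from earlier ones in two ways. It replaces local strong convexity by a local PL condition, so minimizers need not be isolated. It also treats the schedule of increments as a design choice. Together these raise a new question: **do all sufficiently fine schedules lead to the same minimizer?** The objective gap cannot decide this. Yet the question matters, because models with equal training loss may predict very differently.

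We keep the hypothesis of Gargiani et al. (2020b) that objective *values* are Lipschitz in $\lambda$, and vary the order of smoothness $s$ in $w$. Their setting is $s=2$, and a Lipschitz Hessian is $s=3$. After recalling the method and related work (Section 2), we make two contributions.

1. In Section 3, we bound the distance between the input and the output of H-SGD for every $s\ge2$. For $s\ge4$ we prove convergence to a limit determined by the homotopy and the starting point alone. All constants are independent of the dimension.
2. In Section 4, we construct planar homotopies showing that both thresholds are sharp, as are the rates other than the one at $s=4$.

For $n$ equal increments and exact gradients, the results are as follows.

| Smoothness | Worst-case $\Vert w_n-w_0\Vert$ | Output as $n\to\infty$ |
|---|---|---|
| $2\le s<3$ | $\Theta(n^{3/s-1})$ | can be unbounded |
| $s=3$ | $\Theta(\log n)$ | can fail to converge |
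| $3<s<4$ | $O(1)$ | can fail to converge |
| $s=4$ | $O(1)$ | converges, with error $O(n^{-c})$ |
| $s>4$ | $O(1)$ | converges, with worst-case error $\Theta(n^{3/s-1})$ |

## 2 Homotopy-SGD

A *schedule* is a sequence $0=\lambda_0<\dots<\lambda_n=1$. Its increments are $h_i=\lambda_i-\lambda_{i-1}$ and its *mesh* is $h=\max_ih_i$.

> **Algorithm 1** (H-SGD; Gargiani et al., 2020b)
>
> **Input:** $w_0$, a schedule, $k\in\mathbb N$ and $\alpha>0$.
>
> **For** $i=1,\dots,n$: obtain $w_i$ from $w_{i-1}$ by $k$ updates (1) with $\lambda=\lambda_i$.
>
> **Output:** $w_n$.

### 2.1 Related Work

**Homotopy Methods.** Hazan et al. (2016) and Gargiani et al. (2020a) assume local strong convexity, which leaves only one minimizer to track. Gargiani et al. (2020b) remove this assumption and suggest the quality of the tracked solution as a topic for future work. Molitor et al. (2019) identify the solution selected by a particular homotopy for the hinge loss.

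**Selection of Minimizers.** Rebjock and Boumal (2023) show that the minimizers of a $C^2$ PL function form a manifold whose tangent space is the kernel of the Hessian. Li et al. (2022) describe noise-driven motion along such a manifold for a fixed loss. Vicol et al. (2022) show that warm starts affect which solution is found in bilevel optimization.

The closest positive result is due to Arbel and Mairal (2022). For parametric Morse–Bott objectives that are jointly $C^3$, they prove that the limit of gradient flow is differentiable in the parameter, with a pseudo-inverse formula. Our hypotheses give no Lipschitz bound on the gradient in $\lambda$, so there need not be an ordinary differential equation to discretize.

**Sweeping Processes and Young Integration.** H-SGD resembles the catching-up algorithm of Moreau (1977), which projects onto a moving set. The convergence results we know require bounded variation, possibly one-sided, or a non-empty interior condition (Krejčí et al., 2020; Recupero and Stra, 2025). Our sets of minimizers can fail both conditions.

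We use instead the point-removal argument of Young (1936), applied to a discrete scheme in the manner of Davie (2008). Davie also shows that existence and uniqueness for rough equations have different regularity thresholds. Young integration defines horizontal lifts of Hölder paths for a fixed smooth connection (Lima et al., 2022), but here no such connection or driving path is given. Our examples borrow the mechanism of propulsion by a travelling wave (Taylor, 1951). Drift around closed loops is also known in pseudo-inverse control of robots (Klein and Huang, 1983).

## 3 Theoretical Analysis

We state the assumptions (Section 3.1) and reduce a run of H-SGD to a sequence of exact minimizers (Section 3.2). We then bound its displacement (Section 3.3) and identify its limit (Section 3.4).

Throughout, $\nabla$ acts on $w$, and tensors carry operator norms. We write $f^*(\lambda)=\min_wf(w,\lambda)$ and let $W^*(\lambda)\neq\emptyset$ be the set of global minimizers.

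### 3.1 Assumptions

**Assumption 3.1** (regularity in $\lambda$). For all $w,\lambda,\lambda'$, we have $|f(w,\lambda)-f(w,\lambda')|\le\delta|\lambda-\lambda'|$.

This bounds the variation budget of the objectives in the sense of Besbes et al. (2015). It implies that $f^*$ is $\delta$-Lipschitz.

**Assumption 3.2** (smoothness of order $s\ge2$). Each $f(\cdot,\lambda)$ has an $L$-Lipschitz gradient. With $\bar s=\lceil s\rceil-1$, its derivatives of orders $2,\dots,\bar s$ are bounded by $M$, and $\nabla^{\bar s}f(\cdot,\lambda)$ is $(s-\bar s)$-Hölder with constant $M$.

**Assumption 3.3** (local PL condition). There are $B>0$ and $\mu\in(0,L]$ such that $\|\nabla f(w,\lambda)\|^2\ge2\mu(f(w,\lambda)-f^*(\lambda))$ whenever $f(w,\lambda)-f^*(\lambda)\le B$.

This is the pointwise counterpart of the expected PL condition of Gargiani et al. (2020b).

These assumptions hold throughout Section 3. Positive constants $C,c$ depend only on $s,\delta,L,M,\mu,B$. We set

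$$a=1-\tfrac1s,\qquad b=1-\tfrac2s,\qquad\theta=a+b=2-\tfrac3s,\qquad\beta=\min\{1,s-2\},$$

and note that $a\beta\ge b$.

For a run of H-SGD, let $p_i$ be a point of $W^*(\lambda_i)$ nearest to $w_i$. Let $\nu_0=\|w_0-p_0\|$. For $i\ge1$, let $\nu_i$ be the sum of $\alpha\|g-\nabla f\|$ over the $k$ updates at $\lambda_i$. Put $\nu=\sum_{i=0}^n\nu_i$.

**Definition 3.4.** A run is *admissible* if $h,\nu\le c_0$ for a sufficiently small constant $c_0$, and

$$\alpha\le1/L,\qquad(1-\alpha\mu)^k\le\mu/(4L).\tag{2}$$

Our bounds hold for each realization of the noise. If the gradient variance is at most $\sigma^2$, then $\mathrm E\,\nu\le\nu_0+\alpha nk\sigma$. Large mini-batches therefore make the noise contribution small with high probability.

### 3.2 Fundamental Theoretical Preliminaries

The first result describes how $W^*(\lambda)$ moves. Its statements for fixed $\lambda$ are known (Otto and Villani, 2000; Rebjock and Boumal, 2023).

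**Proposition 3.5.**

(a) If $f(w,\lambda)-f^*(\lambda)\le B$ and $e=\operatorname{dist}(w,W^*(\lambda))$, then
$$\tfrac\mu2e^2\le f(w,\lambda)-f^*(\lambda)\le\tfrac L2e^2,\qquad\mu e\le\|\nabla f(w,\lambda)\|\le Le.$$

(b) For integers $1\le j<s$, we have $\|\nabla^jf(w,\lambda)-\nabla^jf(w,\lambda')\|\le C|\lambda-\lambda'|^{1-j/s}$. If $p\in W^*(\lambda)$ and $2\delta|\lambda-\lambda'|\le B$, then $\operatorname{dist}(p,W^*(\lambda'))\le C|\lambda-\lambda'|^a$.

(c) Let $s>2$. There is a matrix field $P(w,\lambda)$ that equals the orthogonal projector onto $\ker\nabla^2f(w,\lambda)$ when $w\in W^*(\lambda)$, and
$$\|P(w,\lambda)-P(w',\lambda')\|\le C(\|w-w'\|^\beta+|\lambda-\lambda'|^b).$$
If $s\ge4$, then $\nabla P$ is bounded, Lipschitz in $w$ and $(1-3/s)$-Hölder in $\lambda$, all with constant $C$.

(d) Let $s>2$, $p\in W^*(\lambda)$ and $p'\in W^*(\lambda')$. Then
$$\|(I-P(p,\lambda))(p'-p)\|\le C(|\lambda-\lambda'|^a+\|p'-p\|^{1+\beta}).$$
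If $p$ is a point of $W^*(\lambda)$ nearest to $w$, then $P(p,\lambda)(w-p)=0$.

*Proof.* Appendix A.

Thus the set of minimizers is $a$-Hölder in $\lambda$, and its tangent spaces are $b$-Hölder. The two thresholds will come from the conditions $a+b>1$ and $2b\ge1$.

**Definition 3.6.** Let $s>2$ and $\Gamma\ge1$. A *$\Gamma$-chain* consists of points $p_i\in W^*(\lambda_i)$ and weights $\omega_i\in[h_i,1]$ such that, with $P_i=P(p_i,\lambda_i)$,

$$\sum_i\omega_i\le\Gamma,\qquad\|p_i-p_{i-1}\|\le\Gamma\omega_i^a,\qquad\epsilon_i:=\|P_{i-1}(p_i-p_{i-1})\|\le\Gamma(\omega_i^\theta+\omega_i).$$

We write $\omega_{ij}=\sum_{i<l\le j}\omega_l$. Constants in statements about general chains may also depend on $\Gamma$.

**Lemma 3.7.** Every admissible run satisfies

$$\|w_i-p_i\|\le C(h^a+\nu),\qquad\sum_i\|w_i-w_{i-1}\|\le C\Big(\sum_ih_i^a+\nu\Big).$$

If $s>2$, its points $p_i$ form a $C$-chain with

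$$\omega_i\le C(h+\nu),\qquad\epsilon_i\le C\omega_i^\theta+\nu_i,\qquad\sum_i\epsilon_i\le C\Big(\sum_ih_i^\theta+\nu\Big).$$

*Proof.* Appendix B.

### 3.3 Displacement Bounds

Lemma 3.7 bounds the path length by $Cn^{1/s}$, which diverges for every $s$. Cancellation between steps gives a better bound on the displacement. Let $S_N=\sum_{m=1}^Nm^{-\theta}$.

**Lemma 3.8.** Let $s>2$. If a $\Gamma$-chain satisfies $\omega_{ij}^bS_{j-i}\le c$, then

$$\|p_j-p_i\|\le C\omega_{ij}^a,\qquad\|P_i(p_j-p_i)\|\le\sum_{i<l\le j}\epsilon_l+C\omega_{ij}^\theta S_{j-i}.\tag{3}$$

If $s>3$, the first inequality holds for all $i<j$.

*Proof.* Appendix C.

**Theorem 3.9.** Every admissible run satisfies $\|w_n-w_0\|\le C\,\Phi_s(n)$, where

$$\Phi_s(n)=\begin{cases}n^{3/s-1}&\text{if }2\le s<3,\\1+\log n&\text{if }s=3,\\1&\text{if }s>3.\end{cases}$$

*Proof.* Appendix D.

### 3.4 Schedule Independence

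Comparing two chains costs one more derivative.

**Lemma 3.10.** Let $s\ge4$. Consider two $\Gamma$-chains on the same schedule, with all weights at most $c$ and $\|p_0-p_0'\|\le1$. Then

$$\max_i\|p_i-p_i'\|\le C\Big(\|p_0-p_0'\|+\sum_i(\epsilon_i+\epsilon_i')\Big)^\kappa.$$

Here $\kappa=1$ if $s>4$, and $\kappa\in(0,1]$ is a constant if $s=4$.

*Proof.* Appendix E.

Call $\bar w:[0,1]\to\mathbb R^d$ a *transport curve* if $\bar w(\lambda)\in W^*(\lambda)$ for all $\lambda$ and, for some finite $\Gamma\ge1$ and all $\lambda<\lambda'$,

$$\|\bar w(\lambda')-\bar w(\lambda)\|\le\Gamma(\lambda'-\lambda)^a,\qquad\|P(\bar w(\lambda),\lambda)(\bar w(\lambda')-\bar w(\lambda))\|\le\Gamma(\lambda'-\lambda)^\theta.\tag{4}$$

Since $\theta>1$, the second condition says that the curve has zero velocity along the set of minimizers. The definition does not involve the algorithm.

**Theorem 3.11.** Let $s\ge4$. Each $p\in W^*(0)$ is the starting point of exactly one transport curve. Let $\Pi(p)$ be its endpoint. Every admissible run satisfies

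$$\|p_n-\Pi(p_0)\|\le C\Big(\sum_ih_i^{2-3/s}+\nu\Big)^\kappa,\qquad\|w_n-\Pi(p_0)\|\le C\big(h^{1-3/s}+\nu\big)^\kappa.$$

Moreover, $\Pi:W^*(0)\to W^*(1)$ is a bijection, and $\Pi$ and $\Pi^{-1}$ are $\kappa$-Hölder at distances up to $1$.

*Proof.* Appendix F.

In this limit H-SGD excludes no target minimizer. Each one is reached from exactly one source minimizer.

## 4 Worst-Case Evaluation

We test the bounds on explicit problems with $w=(x,y)\in\mathbb R^2$. A *planar loop* is a homotopy with the following properties:

- $f(w,0)=f(w,1)=y^2/2$ and $f^*\equiv0$.
- Each $f(\cdot,\lambda)$ is $C^\infty$, and each $W^*(\lambda)$ is a graph over the $x$-axis.
- Assumptions 3.1–3.3 hold with $\delta=1$, $L=M=2$, $\mu=1/2$ and every $B$.

The PL condition is global, so planar loops also satisfy the expected PL condition of Gargiani et al. (2020b). All runs in this section use exact gradients, start at $w_0=0$ and satisfy (2). In particular, $\alpha\le1/2$ and, by Bernoulli's inequality, $\alpha k\ge1$.

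The examples rest on an area formula. When the height and the slope of the curve of minimizers traverse a closed cycle, the iterate moves sideways by approximately the area enclosed.

**Lemma 4.1.** Let $I=[\lambda_u,\lambda_v]$ have length $\tau$, and let the increments in $I$ be at most $h$. Run H-SGD on $\frac12(y-\phi(x,\lambda))^2$ from $(x_u,y_u)$, with exact gradients, $\alpha\le1/2$ and $\alpha k\ge1$. Suppose that $\phi$ is smooth, vanishes at both ends of $I$, and satisfies

$$|\partial_x\phi|\le G_1\le\tfrac12,\qquad|\partial_x^2\phi|\le G_2,\qquad|\partial_\lambda\phi|\le V_0,\qquad|\partial_x\partial_\lambda\phi|\le V_1$$

on the strip $|x-x_u|\le D:=6G_1V_0\tau$. Let $\max\{|y_u|,V_0h\}\le\eta\le V_0\tau$.

Then all iterates stay in the strip and satisfy $|y|\le\max\{|y_u|,\sup_{\rm strip}|\phi|\}$. Moreover, $|y_v|\le\max\{|y_u|,V_0h\}$ and, for an absolute constant $C$,

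$$\Big|x_v-x_u-\int_I(\phi\,\partial_x\partial_\lambda\phi)(x_u,\lambda)\,d\lambda\Big|\le C\tau\,(V_1\eta+V_1G_1D+G_2V_0D).\tag{5}$$

*Proof.* Appendix G.

### 4.1 Unbounded Drift

**Theorem 4.2.** Let $2\le s\le3$. For every schedule with mesh $h\le c$ and all $\alpha,k$ satisfying (2), there is a planar loop with

$$\|w_n-w_0\|\ge c\,h^{1-3/s}\quad\text{if }s<3,\qquad\|w_n-w_0\|\ge c\log(1/h)\quad\text{if }s=3.$$

*Proof.* Appendix H.

Under $L$-smoothness alone, $n$ equal steps can therefore carry the iterate a distance of order $\sqrt n$. This happens although source and target coincide and, by Lemma 3.7, the objective gap stays $O(1/n)$.

### 4.2 Failure of Convergence

The next example is a single homotopy, independent of the run.

**Theorem 4.3.** Let $2\le s<4$. There are a planar loop and integers $K\ge2$ and $j_0$ with the following property. For all $J\ge j_0$ and all $\alpha,k$ satisfying (2), the run with $n=K^{J+1}$ equal increments has

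$$(-1)^Jx_n\ge c\max\{1,\ n^{3/s-1}/\log^2n\}.$$

*Proof.* Appendix I.

### 4.3 Optimal Schedules

**Theorem 4.4.** Let $s>4$. For every schedule there is a planar loop with $w_n=p_n$ and

$$\|p_n-\Pi(p_0)\|\ge c\sum_ih_i^{2-3/s}.$$

*Proof.* Appendix J.

This matches Theorem 3.11 for every schedule with mesh at most $c_0$. By convexity, equal increments minimize the sum for given $n$. Geometrically decreasing increments, which Gargiani et al. (2020b) propose for reducing the objective gap, keep the sum bounded away from zero when their ratio is fixed.

## 5 Conclusions and Future Work

When objective values are Lipschitz in the homotopy parameter, the displacement of H-SGD is uniformly bounded exactly when $s>3$. Its output is guaranteed to have a schedule-independent limit exactly when $s\ge4$.

Several points remain open. We have not determined the best exponent $\kappa$ at $s=4$. We treat noise as a worst-case perturbation, which ignores martingale cancellation. Our analysis also concerns global minimizers only. Finally, the examples use gradients that vary rapidly in $\lambda$, and the thresholds may be lower for restricted families such as linear interpolation of labels.

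# Appendix

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

## A Proof of Proposition 3.5

(a) The upper bounds follow from $L$-smoothness. The gradient flow from $w$ stays in the sublevel set, and its objective gap tends to zero. Along it, the PL condition gives
$$\tfrac d{dt}\sqrt{f-f^*}\le-\sqrt{\mu/2}\,\|\dot w\|.$$
So the flow converges to a minimizer and has length at most $\sqrt{2(f-f^*)/\mu}$. This proves $f-f^*\ge\mu e^2/2$. The PL condition then gives $\|\nabla f\|\ge\mu e$.

(b) Let $\ell=|\lambda-\lambda'|^{1/s}$, and restrict $f(\cdot,\lambda)-f(\cdot,\lambda')$ to a unit-speed line starting at $w$. By Assumptions 3.1 and 3.2, its Taylor polynomial of degree $\bar s$ is bounded by $C\ell^s$ on $[0,\ell]$. The $j$-th coefficient is therefore at most $C\ell^{s-j}$ in absolute value. Polarization gives the derivative bound.

The objective gap of $p$ at $\lambda'$ is at most $2\delta|\lambda-\lambda'|\le B$. By (a),
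$$\mu\operatorname{dist}(p,W^*(\lambda'))\le\|\nabla f(p,\lambda')-\nabla f(p,\lambda)\|\le C|\lambda-\lambda'|^a.$$

(c) Let $p\in W^*(\lambda)$ and $H=\nabla^2f(p,\lambda)$. Expanding the PL inequality along each eigenvector shows that the spectrum of $H$ lies in $\{0\}\cup[\mu,L]$. Hence the matrix function
$$P(w,\lambda)=\chi\big(2\nabla^2f(w,\lambda)/\mu\big)$$
is the required projector at minimizers.

Write $\chi(X)=\int\hat\chi(t)e^{\mathrm itX}dt$. By Duhamel's formula, the $j$-th derivative of $X\mapsto e^{\mathrm itX}$ on symmetric matrices has norm at most $|t|^j$. The derivatives of $X\mapsto\chi(X)$ are thus bounded independently of $d$. The claims follow from (b), Assumption 3.2 and the chain rule.

(d) The spectral gap and Taylor's formula give
$$\mu\|(I-P(p,\lambda))(p'-p)\|\le\|H(p'-p)\|\le\|\nabla f(p',\lambda)\|+C\|p'-p\|^{1+\beta}.$$
Apply (b), using $\nabla f(p',\lambda')=0$.

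Finally, let $v\in\ker H$. Then $\nabla f(p+tv,\lambda)=o(t)$, so $\operatorname{dist}(p+tv,W^*(\lambda))=o(t)$ by (a). If $p$ is nearest to $w$, it follows that $\|w-p\|\le\|w-p-tv\|+o(t)$ for both signs of $t$. Hence $\langle w-p,v\rangle=0$. ∎

## B Proof of Lemma 3.7

Let $e_i=\|w_i-p_i\|$, $r_i=e_{i-1}+h_i^a+\nu_i$ and $\rho=1-\alpha\mu$.

**Distance to the minimizers.** The function $E=\sqrt{f(\cdot,\lambda_i)-f^*(\lambda_i)}$ is $\sqrt{L/2}$-Lipschitz, because $\|\nabla f\|^2\le2L(f-f^*)$. Let $E_t$ be its value after $t$ updates at $\lambda_i$. Proposition 3.5(b) gives $E_0\le\sqrt{L/2}\,(e_{i-1}+Ch_i^a)$. While $E_t^2\le B$, the descent lemma and the PL condition give
$$E_{t+1}\le\sqrt\rho\,E_t+\sqrt{L/2}\;\alpha\|g-\nabla f\|.$$
If $r_i$ is small enough, all inner iterates therefore have $E_t\le Cr_i$ and $E_t^2\le B$. By (2), Proposition 3.5(a) and $1-\sqrt\rho\ge\alpha\mu/2$,
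$$e_i\le\tfrac12e_{i-1}+C(h_i^a+\nu_i),\qquad\alpha\sum_{t<k}\|\nabla f\|\le Cr_i,\tag{6}$$
where the sum runs over the inner iterates. With $h_0=0$, it follows that
$$r_i\le C\sum_{j=0}^i2^{j-i}(h_j^a+\nu_j)\le C(h^a+\nu).$$
For small $c_0$, this closes the induction on $i$. The convolution inequality for $\ell^1*\ell^q$ gives
$$\sum_ir_i^q\le C\Big(\sum_ih_i^{aq}+\nu\Big),\qquad1\le q\le2.\tag{7}$$
By (6), $e_i\le Cr_i$ and $\|w_i-w_{i-1}\|\le Cr_i$. This proves the first two claims.

**Tangential motion.** Let $s>2$. Let $w$ be an inner iterate at $\lambda_i$, and let $p$ be a nearest point of $W^*(\lambda_i)$. Both lie within $Cr_i$ of $p_{i-1}$. Since $h_i^a\le r_i\le1$ and $\beta\ge b/a$,
$$\|P(p,\lambda_i)-P_{i-1}\|\le Cr_i^{b/a}.\tag{8}$$
The projector $P(p,\lambda_i)$ annihilates the Hessian at $p$, so
$$\|P(p,\lambda_i)\nabla f(w,\lambda_i)\|\le C\|w-p\|^{1+\beta}\le Cr_i^{b/a}\|\nabla f(w,\lambda_i)\|.$$
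Summing the updates and using (6) and (8) gives $\|P_{i-1}(w_i-w_{i-1})\|\le Cr_i^{\theta/a}+\nu_i$.

By Proposition 3.5(d), $P_{i-1}(w_{i-1}-p_{i-1})=0$ and $P_{i-1}(w_i-p_i)=(P_{i-1}-P_i)(w_i-p_i)$. Using (8) again,
$$\epsilon_i\le Cr_i^{\theta/a}+\nu_i.$$
Set $\omega_i=r_i^{1/a}+\nu_i$. The remaining claims follow from $\|p_i-p_{i-1}\|\le Cr_i$ and from (7) with $q=1/a$ and $q=\theta/a$. ∎

## C Proof of Lemma 3.8

We use two elementary tools.

**Young's argument.** Suppose that vectors $A_{uv}$ satisfy $\|A_{uv}-A_{ul}-A_{lv}\|\le\Xi(\omega_{uv})$ for $i\le u<l<v\le j$, with $\Xi$ non-decreasing. Then
$$\|A_{ij}\|\le\sum_{i<l\le j}\|A_{l-1,l}\|+\sum_{m=1}^{j-i-1}\Xi(2\omega_{ij}/m).\tag{9}$$
Indeed, a partition with $m$ interior points has one whose two adjacent intervals have total weight at most $2\omega_{ij}/m$. Removing it changes the sum of the $A$'s over the partition by at most $\Xi(2\omega_{ij}/m)$. Remove all interior points in turn.

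**Greedy partition.** Steps of total weight $T$ can be split into at most $2T/\eta+1$ consecutive blocks, each of which is a single step or has weight at most $\eta$. To do so, extend each block for as long as its weight stays at most $\eta$. Any two consecutive blocks then have combined weight above $\eta$.

**The induction.** We prove $\|p_j-p_i\|\le C_0\omega_{ij}^a$ by induction on $j-i$. Here $C_0\ge\Gamma$ will be chosen below, and the other constants do not depend on it. Single steps satisfy the bound by definition.

Write $\omega=\omega_{ij}\le1$ and $N=j-i$. The hypothesis of the lemma passes to subintervals. For $A_{uv}=P_u(p_v-p_u)$, the induction hypothesis and Proposition 3.5(c) give
$$\|A_{uv}-A_{ul}-A_{lv}\|=\|(P_u-P_l)(p_v-p_l)\|\le CC_0^2\omega_{uv}^\theta.$$
By (9),
$$\|P_i(p_j-p_i)\|\le\sum_{i<l\le j}\epsilon_l+CC_0^2\omega^\theta S_N.\tag{10}$$
Since $\sum_l\omega_l^\theta\le\omega^\theta\max\{1,N^{1-\theta}\}\le\omega^\theta S_N$, we have $\sum_l\epsilon_l\le\Gamma(\omega^\theta S_N+\omega)$.

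Splitting off the last step gives the crude bound $\|p_j-p_i\|\le2C_0\omega^a$. Proposition 3.5(d) and $a(1+\beta)\ge\theta$ then yield
$$\|(I-P_i)(p_j-p_i)\|\le C\omega^a+CC_0^2\omega^\theta.$$
Altogether,
$$\|p_j-p_i\|\le(C_1+C_2C_0^2\omega^bS_N)\,\omega^a,$$
with $C_1\ge\Gamma$. Choosing $C_0=2C_1$ and $c=\min\{1,C_1/(C_2C_0^2)\}$ closes the induction. Inequality (10) is the second part of (3).

For $s>3$, the sums $S_N$ are bounded. A greedy partition then splits any interval into boundedly many blocks on which the first bound holds. This proves the last claim. ∎

## D Proof of Theorem 3.9

For $s=2$, use Lemma 3.7 and $\sum_ih_i^{1/2}\le\sqrt n$.

For $s>2$, let $m=(C_3\Phi_s(n))^s$ with $C_3$ large. Apply the greedy partition to the weights $\omega_l+1/n$ with threshold $1/m$. There are at most $Cm$ blocks. A block that is not a single step has weight $\omega\le1/m$ and consists of $N\le n/m$ steps. Hence
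$$\omega^bS_N\le\begin{cases}Cm^{-1/s}n^{3/s-1}&\text{if }s<3,\\m^{-1/3}(1+\log n)&\text{if }s=3,\\Cm^{-b}&\text{if }s>3.\end{cases}$$
For large $C_3$, Lemma 3.8 applies to these blocks. Thus every block has displacement at most $C\omega^a$. By concavity,
$$\|p_n-p_0\|\le Cm^{1-a}=Cm^{1/s}\le C\Phi_s(n).$$
Lemma 3.7 transfers this bound to $w_n-w_0$. ∎

## E Proof of Lemma 3.10

Let $z_l=p_l-p_l'$ and $\mathcal E=\|z_0\|+\sum_l(\epsilon_l+\epsilon_l')$, so that $\mathcal E\le C$. If $\mathcal E=0$, replace it by an arbitrarily small positive number.

Let $\eta\le1/3$ be a constant to be chosen at the end, and assume all weights are at most $\eta$. Replace the weights of both chains by
$$\omega_l+\omega_l'+\eta(\epsilon_l+\epsilon_l')/\mathcal E,$$
and call these $\omega_l$. Each is at most $3\eta$, and their sum is at most $2\Gamma+1$. By Lemma 3.8 applied to the original weights, the increments of both chains over $[u,v]$ are at most $C\omega_{uv}^a$. Define
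$$R_l=\max\{\mathcal E/\eta,\|z_0\|,\dots,\|z_l\|\},\qquad\Lambda(R)=\begin{cases}1&\text{if }s>4,\\\log(\mathrm e+1/R)&\text{if }s=4.\end{cases}$$

**Claim.** There are constants $C_0\ge1$ and $c_1\le1$, independent of $\eta$, with the following property. Let $R=R_j$, and suppose that $j=i+1$ or $\omega_{ij}^b\Lambda(R)\le c_1$. Then
$$\|z_v-z_u\|\le C_0R\,\omega_{uv}^b\qquad(i\le u<v\le j).\tag{11}$$

To prove the claim, write $\omega=\omega_{uv}\le1$.

*Normal part.* Let $H_u=\nabla^2f(p_u,\lambda_u)$ and $\bar H_l=\int_0^1\nabla^2f(p_l'+tz_l,\lambda_l)\,dt$. Both $p_l$ and $p_l'$ are critical points, so $\bar H_lz_l=0$. Therefore
$$H_u(z_v-z_u)=(H_u-\bar H_u)(z_v-z_u)+(\bar H_u-\bar H_v)z_v.$$
The two terms have norms at most $CR\omega^a$ and $CR\omega^b$. The spectral gap gives $\|(I-P_u)(z_v-z_u)\|\le CR\omega^b$.

*Tangential part.* Let $A_{uv}=P_u(p_v-p_u)-P_u'(p_v'-p_u')$. Then
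$$P_u(z_v-z_u)=A_{uv}+(P_u'-P_u)(p_v'-p_u').$$
The last term has norm at most $CR\omega^a$. Hence
$$\|z_v-z_u\|\le\|A_{uv}\|+CR\omega^b.\tag{12}$$
For single steps, $\|A_{l-1,l}\|\le\epsilon_l+\epsilon_l'\le R\omega_l$, which gives (11).

We proceed by induction on $v-u$. For $u<l<v$,
$$\begin{aligned}A_{uv}-A_{ul}-A_{lv}&=(P_u-P_l)(p_v-p_l)-(P_u'-P_l')(p_v'-p_l')\\&=(P_u-P_l)(z_v-z_l)+\big[(P_u-P_u')-(P_l-P_l')\big](p_v'-p_l').\end{aligned}$$
The first line has norm at most $C\omega^\theta$.

For the second line, write $P_l-P_l'=T_l[z_l]$ with $T_l=\int_0^1\nabla P(p_l'+tz_l,\lambda_l)\,dt$. Proposition 3.5(c) gives $\|T_l\|\le C$ and $\|T_u-T_l\|\le C\omega^{1-3/s}$. By the induction hypothesis, the bracket has norm at most $CC_0R\omega^{1-3/s}$. Since $1-3/s+a=2b$, both terms of the second line have norm at most $CC_0R\omega^{2b}$.

The same estimates hold on all subintervals, so (9) applies with
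$$\Xi(\omega)=CC_0\min\{R\omega^{2b},\omega^\theta\}.$$
We claim that
$$\sum_{m\ge1}\Xi(2\omega/m)\le CC_0R\,\omega^{2b}\Lambda(R).$$
For $s>4$, this follows from $2b>1$. For $s=4$, we have $2b=1$ and $\theta=5/4$. Use the first entry of the minimum for $m\le m_0=\lceil R^{-4}\rceil$ and the second for $m>m_0$. The two sums are controlled by $1+\log m_0\le C\Lambda(R)$ and $\sum_{m>m_0}m^{-5/4}\le4R$.

Now (9) and (12) give
$$\|z_v-z_u\|\le\big(C_1+C_2C_0\omega^b\Lambda(R)\big)R\omega^b,$$
with $C_1,C_2\ge1$ independent of $C_0$ and $\eta$. Taking $C_0=2C_1$ and $c_1=\min\{1/(2C_2),1/(2C_0)\}$ proves the claim.

**Conclusion.** Choose $\eta$ so that $(3\eta)^b\le c_1$ and $\eta\le c_1/(20C_0)$. On any block covered by the claim, $R_j\le R_i+C_0R_j\omega_{ij}^b$ and $C_0\omega_{ij}^b\le1/2$. Hence
$$R_j\le R_i\exp(2C_0\omega_{ij}^b).\tag{13}$$
Split the schedule into boundedly many windows of weight at most $3\eta$. If $s>4$, then (13) applies to each window, and $R_n\le C\mathcal E$.

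If $s=4$, consider a window that starts at index $i$, and put $\Lambda=\Lambda(R_i)$. Partition it greedily with threshold $(c_1/\Lambda)^2$. Since $R_l$ is non-decreasing, the claim applies to every block. There are at most $6\eta\Lambda^2/c_1^2+1$ blocks, so Cauchy–Schwarz gives
$$\sum_{\rm blocks}\omega^{1/2}\le5\eta\Lambda/c_1+1.$$
By (13), the value of $R$ at the end of the window is at most $CR_i\exp(\Lambda/2)\le C(R_i+R_i^{1/2})$. Iterating over the boundedly many windows gives $R_n\le C\mathcal E^\kappa$ for a constant $\kappa>0$. ∎

## F Proof of Theorem 3.11

**Existence.** Consider noise-free admissible runs from $p$ with $h_i=1/n$. Lemma 3.7 gives $\omega_i\le C/n$ and $\epsilon_i\le Cn^{-\theta}$. By Lemma 3.8, the points $p_i$ satisfy the first inequality of (4) on the grid, with $\Gamma=C$. They satisfy the second by (3) on short intervals, and by the first inequality on long ones.

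By Arzelà–Ascoli, a subsequence of their piecewise linear interpolants converges uniformly. Since $f$, $f^*$ and $P$ are continuous, the limit is a transport curve with $\Gamma=C$.

**Uniqueness.** A transport curve sampled on a schedule is a chain with $\omega_i=h_i$ and $\epsilon_i\le\Gamma h_i^\theta$. Apply Lemma 3.10 to two curves with the same starting point, sampled on uniform schedules. Since $n^{1-\theta}\to0$, they coincide.

**Error bounds.** Apply Lemma 3.10 to the chain of the run and the sampled transport curve from $p_0$. Lemma 3.7 gives the first bound. The second follows from $\sum_ih_i^\theta\le h^{1-3/s}$ and $\|w_n-p_n\|\le C(h^a+\nu)$.

**The map $\Pi$.** Lemma 3.10, applied to two sampled transport curves as $n\to\infty$, gives the Hölder bound. By Proposition 3.5(c), moving the projector in (4) to the other endpoint costs at most $C(\lambda'-\lambda)^{a+b}$. So a reversed transport curve is a transport curve of $f(w,1-\lambda)$. This homotopy satisfies the same assumptions, and by uniqueness its endpoint map is $\Pi^{-1}$. ∎

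## G Proof of Lemma 4.1

Let $F=y-\phi$. An update changes $y$ by $-\alpha F$ and $x$ by $\alpha F\,\partial_x\phi$. Thus
$$\Delta x=-\partial_x\phi\;\Delta y.\tag{14}$$
The new $y$ is a convex combination of $y$ and $\phi$, which gives the bound on $|y|$.

Inside the strip, the mean value theorem shows that an update multiplies $F$ by $1-\alpha(1+\zeta)$ for some $|\zeta|\le1/4$. This factor lies in $[0,1-3\alpha/4]$, so $k$ updates at least halve $|F|$. Let $F_i=|F(w_i,\lambda_i)|$. Then
$$F_u=|y_u|,\qquad F_i\le\tfrac12(F_{i-1}+V_0h_i).$$
Hence $F_i\le\max\{|y_u|,V_0h\}$, which also bounds $|y_v|=F_v$. Summing the recursion gives
$$\sum_i(F_{i-1}+V_0h_i)\le2(F_u+V_0\tau)\le4V_0\tau.$$
The total variation of $y$ over all updates is at most $4/3$ times this sum, and so at most $6V_0\tau$. By (14), the total variation of $x$ is at most $D$. These estimates bound each update using only the earlier iterates, so by induction the run never leaves the strip.

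Let $\phi^\circ(\lambda)=\phi(x_u,\lambda)$, $m(\lambda)=\partial_x\phi(x_u,\lambda)$ and $m_i=m(\lambda_i)$. Since $m_u=m_v=0$, equation (14) and summation by parts give
$$\begin{aligned}x_v-x_u&=-\sum_im_i(y_i-y_{i-1})+O(G_2DV_0\tau)\\&=\sum_i(m_i-m_{i-1})\,y_{i-1}+O(G_2DV_0\tau).\end{aligned}$$
For $\lambda\in[\lambda_{i-1},\lambda_i]$, we have $|y_{i-1}-\phi^\circ(\lambda)|\le2\eta+G_1D$. The last sum therefore differs from $\int_I\phi^\circ m'\,d\lambda$ by at most $V_1\tau(2\eta+G_1D)$. ∎

## H Proof of Theorem 4.2

**Waves.** This construction works for every $s\ge2$ and is reused in Appendices I and J. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Let $\gamma>0$ be a small constant.

On an interval $[t,t+\tau]\subseteq[0,1]$, put $\ell=\tau^{1/s}$ and define the *right wave* by
$$\phi(x,\lambda)=\gamma\ell^{s-1}\psi\Big(\frac x\ell\Big)\Big[\cos\Big(\frac x\ell-2\pi\frac{\lambda-t}\tau\Big)-\cos\frac x\ell\Big],$$
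$$F=y-\chi(y/\ell)\,\phi,\qquad f=\tfrac12F^2.$$
The *left wave* is its mirror image under $x\mapsto-x$. Both equal $y^2/2$ at the ends of the interval.

We can write
$$f-\tfrac12y^2=\gamma\ell^s\,U\big(w/\ell,(\lambda-t)/\tau\big),$$
where $U$ and each of its derivatives are bounded uniformly in $\ell,\gamma\le1$. This difference has $\lambda$-derivative $O(\gamma)$, and its derivatives and Hölder seminorm in Assumption 3.2 are $O(\gamma)$. For small $\gamma$ we also have $\partial_yF\ge3/4$. Hence $\{F=0\}$ is a graph and $\|\nabla f\|^2\ge f$.

Consequently, waves on countably many intervals with disjoint interiors, with $f=y^2/2$ elsewhere, form a planar loop.

**Lemma H.1.** There are $\gamma>0$ and an integer $K\ge2$, depending only on $s$, with the following property. Suppose the ends of a right wave are schedule points and the increments between them are at most $h\le\tau/K$. Suppose the entering iterate has $|y_{\rm in}|\le2\pi\gamma\tau^a/K$. Then:

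1. $|y_{\rm out}|\le\max\{|y_{\rm in}|,\,2\pi\gamma\tau^{-1/s}h\}$.
2. If $x_{\rm in}\ge0$, then $x_{\rm out}\ge x_{\rm in}+\gamma^2\tau^\theta$.
3. If $x_{\rm in}\le-\ell$, then $x_{\rm out}=x_{\rm in}$.

*Proof.* Apply Lemma 4.1 with
$$G_1=C\gamma\ell^{s-2},\quad G_2=C\gamma\ell^{s-3},\quad V_0=2\pi\gamma/\ell,\quad V_1=C\gamma/\ell^2,\quad\eta=V_0\tau/K.$$
For small $\gamma$ the iterates satisfy $|y|<\ell$, so the cut-off $\chi$ has no effect. This gives the first statement.

For $x_{\rm in}\ge0$, the integral in (5) equals $\pi\gamma^2\ell^{2s-3}=\pi\gamma^2\tau^\theta$. Since $D\le C\gamma^2\tau^\theta$, the error is at most $C\gamma^2\tau^\theta(1/K+\gamma^2)$. Small $\gamma$ and large $K$ give the second statement.

For $x\le-\ell$ we have $\partial_xf=0$, which gives the third. ∎

**The case $s<3$.** Cut $[0,1]$ at schedule points into intervals with lengths in $[Kh,2Kh]$ and one remainder. For small $h$, there are at least $1/(4Kh)$ such intervals. Put a right wave on each.

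Lemma H.1 preserves the bound $|y|\le2\pi\gamma(Kh)^a/K$, so it applies to every wave. Hence
$$x_n\ge\frac{\gamma^2(Kh)^\theta}{4Kh}=c\,h^{1-3/s}.$$

**The case $s=3$.** One scale now contributes only a constant drift, so we superpose about $\log(1/h)$ scales. To keep the Hessian Lipschitz, we make each of them affine near the iterate.

Let $J=\lfloor\frac19\log_2(1/h)\rfloor$. Cut at schedule points to obtain intervals with lengths $\tau\in[8^Jh,2\cdot8^Jh]$ that cover at least half of $[0,1]$. We define $f$ on these intervals in order, and set $f=y^2/2$ elsewhere.

Consider one interval $[t,t+\tau]$. Let $\bar x$ be the abscissa of the entering iterate, which is determined by the earlier intervals. For $0\le j\le J$, put
$$\ell_j=2^{-j}\tau^{1/3},\qquad\vartheta_j=2\pi(\lambda-t)/\ell_j^3,$$
$$\phi_j=\gamma\big[\ell_j^2(\cos\vartheta_j-1)+\ell_j(x-\bar x)\sin\vartheta_j\big].$$
Then $\ell_J\ge h^{1/3}$ and $\ell_0\le Ch^{2/9}$, so $\ell_0^2\le\ell_J$ for small $h$. With $r=\|w-(\bar x,0)\|$, define
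$$U=\sum_{j=0}^J\chi(r/\ell_j)\,\phi_j,\qquad F=y-U,\qquad f=\tfrac12F^2.$$
Since $\tau/\ell_j^3=8^j$, the function $U$ vanishes at both ends of the interval.

*This is a planar loop.* The $j$-th summand vanishes for $r\ge2\ell_j$ and is affine in $w$ for $r\le\ell_j$. Its $q$-th derivative in $w$ is $O(\gamma\ell_j^{2-q})$, and its $\lambda$-derivative is $O(\gamma/\ell_j)$. At any point, at most two summands have non-zero second or third derivatives. With $\bar r=\max\{r,\ell_J\}$, geometric sums give
$$|U|\le C\gamma\ell_0^2,\qquad\|\nabla U\|\le C\gamma\ell_0,\qquad\|\nabla^2U\|\le C\gamma,\qquad\|\nabla^3U\|+|\partial_\lambda U|\le C\gamma/\bar r.$$
Since $\ell_0^2\le\ell_J$, we have $|F|\le2\bar r$ for small $\gamma$. Moreover, $U$ is supported in $r\le2\ell_0$. The product rule now gives
$$|\partial_\lambda f|+\|\nabla^3f\|\le C\gamma,\qquad\|\nabla^2f\|\le1+C\gamma.$$
Also $\partial_yF\ge3/4$. So $f$ is a planar loop for a small absolute constant $\gamma$.

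*The drift.* Apply Lemma 4.1 to $\phi=\sum_j\phi_j$. On $|x-\bar x|\le\ell_J/2$ we may take
$$G_1=C\gamma\ell_0,\quad G_2=0,\quad V_0=C\gamma h^{-1/3},\quad V_1=C\gamma h^{-2/3},\quad\eta=V_0h.$$
The bound $|y|\le\eta$ passes from one interval to the next. For small $h$ we have $D\le Ch^{5/9}\le\ell_J/2$, and all iterates satisfy $|y|\le Ch^{4/9}\le\ell_J/2$. The run therefore stays in $r<\ell_J$, where $f=\frac12(y-\phi)^2$.

By orthogonality of distinct frequencies, the integral in (5) equals $\pi\gamma^2(J+1)\tau$. The error is at most $C\tau(1+\ell_0^5/h)\le C\tau$. Summing over the intervals gives, for small $h$,
$$x_n\ge\tfrac12\big(\pi\gamma^2(J+1)-C\big)\ge c\log(1/h).\qquad∎$$

## I Proof of Theorem 4.3

Take $\gamma$ and $K$ from Lemma H.1. Let
$$\tau_j=K^{-j},\qquad\ell_j=K^{-j/s},\qquad N_j=\lfloor K^j/(5j^2)\rfloor,\qquad D_j=\gamma^2N_j\tau_j^\theta.$$
For large $j$, the quantity $D_j$ has order $j^{-2}K^{-j(1-3/s)}$. Since $s<4$, we have $1-3/s<1/s$. We can therefore choose $j_0$ so that, for all $j\ge j_0$,
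$$D_j\ge\ell_{j-1},\qquad(2N_j+1)\tau_j\le\frac1{j(j+1)}.\tag{15}$$

For each $j\ge j_0$, place $2N_j$ consecutive waves of length $\tau_j$ inside $[\frac1{j+1},\frac1j]$, with endpoints in $\tau_j\mathbb Z$. Call them *level $j$*. For even $j$, the first $N_j$ are right waves and the others are left waves. For odd $j$, reverse the two roles. With $f=y^2/2$ elsewhere, this defines a planar loop.

Run H-SGD with $n=K^{J+1}$ equal increments. Levels are met in decreasing order of $j$. For $j>J$, every schedule point lies in $\tau_j\mathbb Z$, so the algorithm sees only $y^2/2$. The iterate thus reaches level $J$ at the origin.

For $j\le J$, the wave endpoints are schedule points and $h\le\tau_j/K$. Lemma H.1 preserves the bound $|y|\le2\pi\gamma\tau_j^a/K$ within level $j$, and this bound weakens as $j$ decreases. Between levels, $x$ is constant and $|y|$ does not increase. So the lemma, or its mirror image, applies to all remaining waves.

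Suppose $J$ is even. The first half of level $J$ moves the iterate to $x\ge D_J\ge\ell_{J-1}$. The left waves of that level then leave $x$ unchanged.

Inductively, the iterate enters level $j<J$ with $x\ge\ell_j$. The left waves of this level do not move $x$, and the right waves increase it by at least $D_j$. By (15), the iterate leaves with $x\ge\ell_{j-1}$. Therefore
$$x_n\ge\sum_{j=j_0}^JD_j\ge\max\{D_{j_0},D_J\}\ge c\max\{1,\ n^{3/s-1}/\log^2n\}.$$
For odd $J$, the mirror argument gives the same bound for $-x_n$. ∎

## J Proof of Theorem 4.4

Put a right wave on each interval $[\lambda_{i-1},\lambda_i]$. The given schedule sees only $y^2/2$, so $w_n=p_n=0$.

Now divide each of these intervals into $m$ equal parts. For all large $m$, Lemma H.1 applies to every wave, because it preserves the bound
$$|y|\le\frac{2\pi\gamma h^a}m\le\min_i\frac{2\pi\gamma h_i^a}K.$$
The refined run therefore ends with abscissa at least $\gamma^2\sum_ih_i^\theta$. By Theorem 3.11, its output tends to $\Pi(0)$ as $m\to\infty$. Hence $\|p_n-\Pi(0)\|\ge\gamma^2\sum_ih_i^{2-3/s}$. ∎
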